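\documentclass[pre,aps,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ent}{\mathcal{H}}

\begin{document}

\title{A Short Proof of the Landscape Complexity Formula\\ for the Perceptron with Correlated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tsironis and Moustakas derived a finite-dimensional variational formula for the annealed number of critical points of a perceptron loss with correlated Gaussian data. Their derivation rests on a hypothesis about the Hessian determinant and on a formal exchange of extremizations. We give a short proof that assumes neither. The determinant is a polynomial in Gaussian variables, and the elementary bound on the derivatives of such a polynomial replaces every estimate on small eigenvalues. The extremizations are justified by one concavity inequality. The only input from random matrix theory is the classical limiting spectral distribution.
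\end{abstract}

\maketitle

\section{Introduction}

Learning algorithms descend random, non-convex functions of many variables, and a first measure of the difficulty they face is the number of critical points at each value of the loss. A basic model is the perceptron loss
\begin{equation}
L(w)=\frac1m\sum_{\mu=1}^m\sigma(w^\intercal\xi_\mu),\qquad w\in\mathbb S^{d-1},
\end{equation}
with independent data $\xi_\mu\sim N(0,\Sigma)$. Let $\mathcal N(B;L)$ count its critical points with $L(w)\in B$. The annealed complexity is
\begin{equation}\label{eq:Psi}
\Psi(B;L)=\lim_{d\to\infty}\frac1d\log\E\,\mathcal N(B;L),\qquad m/d\to\beta>1 .
\end{equation}

Tsironis and Moustakas \cite{TM} expressed $\Psi$ as an extremum over a few order parameters. The main obstacle to a proof is the expected absolute determinant in the Kac-Rice formula. Zero may lie inside the spectrum of the Hessian, so one tiny eigenvalue could make the determinant far smaller than the limiting spectrum predicts.

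We never estimate how close the eigenvalues come to zero. Multiplying the projected data matrix on the left preserves the condition that the gradient vanishes. Differentiating the determinant $2n$ times along such multiplications replaces any $n$ of its small factors by factors of order one. Since the determinant is a Gaussian polynomial of degree less than $2d$, this costs little when $n/d$ is small. The argument applies directly to the conditioned Hessian, including its low-rank terms.

\section{Related Works}

The Kac-Rice approach to high-dimensional landscapes goes back to \cite{Fyo,ABC}. Maillard, Ben Arous and Biroli \cite{MBB} applied it to $L$ with $\Sigma=\Id$. They obtained a variational formula over measures under an assumption on the small eigenvalues of the Hessian, and reduced it to scalar parameters heuristically. Correlations were added in \cite{TM}, under a similar hypothesis. We keep the outline of these two papers: condition on the inputs of $\sigma$, evaluate the determinant, and apply large deviations. Asgari, Montanari and Saeed \cite{AMS} prove upper bounds for local minima in much more general models and do not attempt a matching lower bound. Further scalar formulas for isotropic data are derived in \cite{MBoB}, at the level of rigor of theoretical physics.

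The general criteria for determinant asymptotics of Ben Arous, Bourgade and McKenna \cite{BBM} require a polynomial rate of convergence of the spectrum, a bound on the limiting density, and a gap estimate at zero. None of the three is needed below. Our tool is the classical $L^2$ case of the Gaussian Bernstein-Markov inequality (see \cite{EI}). Second moments of Gaussian determinants were used to deal with small singular values of non-normal matrices in \cite{FPZ}. A concavity property of the complexity functional plays a comparable role for the elastic manifold \cite{BBM2}. Large deviations of quadratic forms with outliers are studied in \cite{GM,MNP}, and we include a direct proof of the case we use.

\section{Main Results}

Let $\gamma$ be the standard normal law, and write $\nu(g)=\int g\,d\nu$. We assume the following.
\begin{itemize}
\item[(A1)] The spectrum of $\Sigma$ lies in a fixed interval $[\rho_-,\rho_+]\subset(0,\infty)$ and converges in Hausdorff distance to a compact set $K$. Its empirical distribution converges to $\mu_\Sigma$.
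\item[(A2)] $\sigma\in C^2$, $\sigma''$ is bounded, and $\sigma'(y)=o(|y|)$ at infinity.
\item[(A3)] For some $a>1/\beta$ and all $\delta>0$, $\gamma\{\zeta:|\sigma'(\sqrt{\rho_+}\zeta)|\le\delta\}\le C\delta^a$.
\end{itemize}
These make precise the informal setting of \cite{TM}. Outlier eigenvalues are allowed by (A1). For bounded $\sigma''$, the growth condition in (A2) is equivalent to the requirement in \cite{TM} that $Z$ below be finite for all multipliers; evenness of $\sigma$ alone does not ensure this. Condition (A3) excludes flat pieces of $\sigma$, which create continua of critical points, and the regularity assumed in \cite{MBB} corresponds to $a=1$. By comparison of densities, it holds uniformly with any $\rho\in[\rho_-,\rho_+]$ in place of $\rho_+$. The sigmoid, $\tanh$, $\arctan$ and softplus all qualify.

\subsection*{The Complexity of $L(w)$}

For given $\rho$, set
\begin{equation}
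T(\zeta)=\big(\sigma(y),\,y\sigma'(y),\,\sigma'(y)^2\big),\qquad t(\zeta)=\sigma''(y),\qquad y=\sqrt\rho\,\zeta .
\end{equation}
Write $x=(\ell,\kappa,f)$ and $\bar x=(\bar\ell,\bar\kappa,\bar f)$. Bars denote independent variables, never complex conjugates. Let $Z=\gamma(e^{-\bar x\cdot T/\beta})$ and $\nu_{\bar x}=Z^{-1}e^{-\bar x\cdot T/\beta}\gamma$. The free energies of \cite{TM} are
\begin{align}
F^{S}&=\bar x\cdot x+\beta\log Z,\\
F^{RM}&=\beta\log\nu_{\bar x}\big(|1+t\phi/\beta|\big)+\mu_\Sigma\big(\log|\kappa+\kappa\bar\phi\lambda|\big)+\Re\big[(\kappa+i\epsilon)\phi\bar\phi\big],\\
F^{SP}&=\frac12\log\frac{\beta e}{f}-\frac12\mu_\Sigma(\log\lambda)-\frac{\beta\kappa^2}{2f}\Big(q-\frac1\rho\Big)-I(\rho,q),
\end{align}
where
\begin{equation}\label{eq:I}
I(\rho,q)=\sup_{\bar\rho,\bar q}\frac12\,\mu_\Sigma\Big(\log\big[1+\bar\rho(\lambda-\rho)+\bar q(\lambda^{-1}-q)\big]\Big).
\end{equation}
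The supremum in \eqref{eq:I} is over pairs that make the bracket positive on all of $K$.

\begin{theorem}
Assume (A1)--(A3) and let $B$ be an interval with non-empty interior. Then the limit \eqref{eq:Psi} exists in $[-\infty,\infty)$, and
\begin{equation}\label{eq:main}
\Psi(B;L)=\sup_{\rho,\,q,\,f>0,\,\kappa\ne0,\,\ell\in B}\Big(F^{SP}+\inf_{\bar x\in\R^3}\ \lim_{\epsilon\to0^+}\ \operatorname*{extr}_{\phi,\bar\phi}\big(F^{RM}+F^S\big)\Big).
\end{equation}
Here $(\rho,q)$ ranges over the convex hull of $\{(\lambda,\lambda^{-1}):\lambda\in K\}$. The function $F^{RM}+F^S$ has exactly one stationary point with $\Im\phi>0$ and $\Im[(\kappa+i\epsilon)\bar\phi]\ge0$, and $\operatorname{extr}$ denotes its value there.
\end{theorem}

This is Eq.~(7) of \cite{TM}, with the branch of the extremum specified. Omitting $\kappa=0$ changes nothing, since $F^{RM}=-\infty$ there. We have restored the factor $(2\pi)^{-1/2}$ in $Z$, without which the formula is too large by $\frac\beta2\log2\pi$.

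\section{The Kac-Rice Formula with Correlated Data}

Put $N=d-1$. For a point $w$ let
\[
\rho=w^\intercal\Sigma w,\qquad q=w^\intercal\Sigma^{-1}w,\qquad y_\mu=w^\intercal\xi_\mu=\sqrt\rho\,\zeta_\mu .
\]
The $\zeta_\mu$ are independent with law $\gamma$. Let $\hat\nu$ be their empirical measure and $(\ell,\kappa,f)=\hat\nu(T)$. Let $s=(\sigma'(y_\mu))_\mu$ and $\Lambda=\operatorname{diag}(\sigma''(y_\mu))$, and let $Y$ be the $N\times m$ matrix whose columns $Y_\mu$ are the projections of the $\xi_\mu$ on $w^\perp$. Then
\begin{equation}
L=\ell,\qquad\nabla L=\frac1mYs,\qquad\nabla^2L=H-\kappa,\qquad H=\frac1mY\Lambda Y^\intercal .
\end{equation}

Given $\zeta$, we have $Y=uy^\intercal+S^{1/2}\Xi$. Here $\Xi$ has independent standard normal entries, $u=\Sigma w/\rho-w$, and $S^{-1}$ is the compression of $\Sigma^{-1}$ to $w^\perp$. The eigenvalues of $S$ interlace those of $\Sigma$, $\det S=\det\Sigma/\rho$, and $u^\intercal S^{-1}u=q-1/\rho$. The gradient has law $N(\kappa u,fS/m)$, and conditioning it to vanish gives
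\begin{equation}\label{eq:Y}
Y=(uy^\intercal+S^{1/2}\Xi)P,\qquad P=\Id-ss^\intercal/|s|^2 .
\end{equation}
With $w$ uniform on the sphere and independent of $\zeta$, the Kac-Rice formula therefore reads
\begin{equation}\label{eq:KR}
\E\,\mathcal N(B;L)=\E_{w,\zeta}[\mathbf 1_{\ell\in B}W],\qquad
W=|\mathbb S^{d-1}|\Big(\frac m{2\pi f}\Big)^{N/2}\sqrt{\frac{\rho}{\det\Sigma}}\;e^{-\frac{m\kappa^2}{2f}(q-\frac1\rho)}\,\E_\Xi|\det(H-\kappa)| .
\end{equation}

Since $L$ is not Gaussian, we justify \eqref{eq:KR}. Fix $\xi_2,\dots,\xi_m$. When $s_1\neq0$, the relations $\nabla L(w)=0$ and $w^\intercal\xi_1=y_1$ are equivalent to $\xi_1=y_1w-\sum_{\mu\ge2}s_\mu Y_\mu/s_1$. This is a $C^1$ map $(w,y_1)\mapsto\xi_1$ between $d$-dimensional manifolds, and implicit differentiation gives its Jacobian as $|m/s_1|^N|\det\nabla^2L|$. The density of $\xi_1$ times $|m/s_1|^N$ is the joint density of $(y_1,\nabla L(w))$ at $(y_1,0)$. So the area formula yields \eqref{eq:KR} for the critical points with $s_1\ne0$.

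The same argument for another index $\mu$, with the weight $\mathbf 1_{s_1=0}$, shows by (A3) that almost surely no critical point has $s_1=0\neq s_\mu$. Finally, if $s=0$ somewhere and all $|\xi_\mu|\le R$, then $\max_\mu|s_\mu|\le CR\delta$ at some point of a $\delta$-net of the sphere. This has probability $O(\delta^{am-N})$, which tends to $0$ with $\delta$ once $d$ is large.

\subsection{The Expected Determinant}

In this subsection $w$ and $\zeta$ are fixed with $s\ne0$, $Y$ is given by \eqref{eq:Y}, and $\kappa$ is an arbitrary real number. Let $h_1,\dots,h_N$ be the eigenvalues of $H$, and let $\Delta=\det(H-\kappa)$.

\begin{lemma}\label{lem:key}
For all $A,\theta>0$, with $b=(2\theta ANm/\rho_-)^{1/2}$,
\begin{equation}\label{eq:key}
\E\Big[\mathbf 1_{\|Y\|^2\le Am}\prod_{i}\max\big(|h_i-\kappa|,\theta|h_i|\big)^2\Big]\le e^{3b}\,\E\Delta^2 .
\end{equation}
\end{lemma}

\begin{proof}
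Write $\|\nabla^kp\|$ for the Hilbert-Schmidt norm of the tensor of $k$-th derivatives of a polynomial $p$. The Hermite components $p_j$ of $p$ satisfy $\E\|\nabla^kp\|^2=\sum_j j(j-1)\cdots(j-k+1)\,\E p_j^2$. Since $\Delta$ has degree at most $2N$ in $\Xi$,
\begin{equation}\label{eq:bern}
\E\|\nabla^k\Delta\|^2\le(2N)^k\,\E\Delta^2 .
\end{equation}

Fix $\Xi$ with $\|Y\|^2\le Am$, and a set $E$ of $n$ indices. Let $D=\operatorname{diag}(h_i)_{i\in E}$, and let $V$ have the corresponding orthonormal eigenvectors as columns. For an $n\times n$ matrix $M$, shift $\Xi$ by $S^{-1/2}VMV^\intercal Y$. Since $YP=Y$, this turns $Y$ into $(\Id+VMV^\intercal)Y$, and hence $\Delta$ into
\[
\det\big((\Id+M)D(\Id+M)^\intercal-\kappa\big)\prod_{i\notin E}(h_i-\kappa).
\]
This polynomial in $M$ has degree at most $2n$, and its part of degree $2n$ is
\[
Q_E\,(\det M)^2,\qquad Q_E=\prod_{i\in E}h_i\prod_{i\notin E}(h_i-\kappa).
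\]

For homogeneous $p$ of degree $k$, expansion in monomials gives $\|\nabla^kp\|^2=k!\,\E|p(G)|^2$, where $G$ has independent standard complex Gaussian entries. Also $\E|\det G|^4\ge(\E|\det G|^2)^2=(n!)^2$. The shift is linear in $M$ and multiplies Frobenius norms by at most $(Am/\rho_-)^{1/2}$. The chain rule thus gives
\[
(2n)!\,(n!)^2\,Q_E^2\le(Am/\rho_-)^{2n}\,\|\nabla^{2n}\Delta\|^2 .
\]
The right side depends on $E$ only through $n$, and the product in \eqref{eq:key} equals $\max_E\theta^{2|E|}Q_E^2$. By \eqref{eq:bern}, the left side of \eqref{eq:key} is therefore at most
\[
\E\Delta^2\sum_{n\ge0}\frac{b^{2n}}{(2n)!}\Big(\frac{b^n}{n!}\Big)^2\le e^{3b}\,\E\Delta^2 .\qedhere
\]
\end{proof}

We now quote the limit law of separable covariance matrices, in the version that allows $\Lambda$ to have both signs (\cite[Theorem 1.2.1]{Zhang}, restated in \cite[Lemma 2.1]{RHYC}). Suppose that the spectral distributions of $S$ and $\Lambda$ converge to $\mu_\Sigma$ and to the law of $t$ under a measure $\nu$. Then that of $S^{1/2}\Xi\Lambda\Xi^\intercal S^{1/2}/m$ converges almost surely to a law $\mu_\nu$ with Stieltjes transform $\mu_\Sigma\big((\lambda\psi-z)^{-1}\big)$. Here $(\phi,\psi)$ is analytic in $\Im z>0$ and is the unique solution with $\Im\phi>0$ of
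\begin{equation}\label{eq:fp}
\psi=\nu(t_\phi),\quad\phi=\mu_\Sigma(\lambda_\psi),\qquad\text{where}\quad t_\phi=\frac t{1+t\phi/\beta},\quad\lambda_\psi=\frac\lambda{\lambda\psi-z}.
\end{equation}
The matrix $H$ differs from this one by bounded rank, so it has the same limit. All the $\mu_\nu$ are supported in one compact interval. Keeping $\rho$ implicit, define
\[
U(\nu,z)=\int\log|h-z|\,\mu_\nu(dh).
\]
For $\Im z>0$ this is weakly continuous in $\nu$, by a diagonal argument, because the limit law holds along every approximating sequence. As $\epsilon\downarrow0$, $U(\nu,\kappa+i\epsilon)$ decreases to $U(\nu,\kappa)$.

\begin{lemma}\label{lem:det}
Suppose that along a sequence $d\to\infty$ we have $\rho_d\to\rho$, $\kappa_d\to\kappa$ and $\hat\nu\to\nu$ weakly, with $\hat\nu(\zeta^2)$ bounded. Then $\limsup\frac1d\log\E|\Delta|\le U(\nu,\kappa)$. If $\kappa\neq0$, then $\frac1d\log\E|\Delta|\to U(\nu,\kappa)$, and
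\begin{equation}\label{eq:reg}
U(\nu,\kappa)\ge\int\log\max(|h-\kappa|,\theta|h|)\,\mu_\nu(dh)-C\sqrt\theta
\end{equation}
for all $\theta>0$, with $C$ independent of $\kappa$ and $\theta$.
\end{lemma}

\begin{proof}
Fix $p,\epsilon>0$ and let $X=p\log|\det(H-\kappa_d-i\epsilon)|$. Its gradient in $Y$ is $\frac{2p}m\Re(H-\kappa_d-i\epsilon)^{-1}Y\Lambda$, so $|\nabla_\Xi X|^2\le C(\|\Xi\|_F^2+m)/m^2$. The Maurey-Pisier inequality \cite{Pis} for smooth functions of a standard Gaussian vector gives
\[
\E e^{X-\E X}\le\E e^{\pi^2|\nabla X|^2/8}=O(1).
\]
The limit law and $\E\operatorname{tr}|H|=O(d)$ give $\E X/d\to pU(\nu,\kappa+i\epsilon)$. Since $|\Delta|^p\le e^X$, letting $\epsilon\downarrow0$ yields
\begin{equation}\label{eq:up}
\limsup\tfrac1d\log\E|\Delta|^p\le p\,U(\nu,\kappa).
\end{equation}

Let $\kappa\ne0$. The integrand in \eqref{eq:reg} is then continuous, and for large $A$ we have $\|Y\|^2\le Am$ with probability tending to one. By Lemma \ref{lem:key}, $\liminf\frac1{2d}\log\E\Delta^2$ is at least the right side of \eqref{eq:reg}. With \eqref{eq:up} for $p=2$ this proves \eqref{eq:reg}, so $U(\nu,\kappa)$ is finite. Letting $\theta\downarrow0$ gives $\frac1d\log\E\Delta^2\to2U(\nu,\kappa)$. Finally,
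\[
\E|\Delta|\ge(\E\Delta^2)^2/\,\E|\Delta|^3
\]
by Cauchy-Schwarz, and \eqref{eq:up} for $p=3$ completes the proof.
\end{proof}

Let $\Ent$ denote relative entropy. The entropy inequality gives
\begin{equation}\label{eq:mom}
\nu(\zeta^2)\le4\Ent(\nu|\gamma)+2\log2 .
\end{equation}
So \eqref{eq:reg} applies to every $\nu$ of finite entropy, on sampling the $\zeta_\mu$ from $\nu$. For such $\nu$ it implies
\begin{equation}\label{eq:lsc}
U(\nu,\kappa)\ge\log|\kappa|-C,\qquad\liminf_{\kappa'\to\kappa}U(\nu,\kappa')\ge U(\nu,\kappa)\qquad(\kappa\in\R).
\end{equation}
The first bound is the case $\theta=1$. For the second, apply Fatou's lemma and then let $\theta\downarrow0$. At $\kappa=0$ use the minorant $\log(\theta|h|)$, which is integrable unless $U(\nu,0)=-\infty$.

\subsection{Integration over the Sphere}

\begin{lemma}\label{lem:sphere}
For uniform $w$, the pair $(\rho,q)$ satisfies a large deviation principle with speed $d$ and rate $I$.
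\end{lemma}

\begin{proof}
The pair stays in a compact set, so it suffices to estimate the probability of small balls around a point $r$. Let $v(\lambda)=(\lambda,\lambda^{-1})$, and let $g$ range over the functions $\bar r\cdot(v-r)$, $\bar r\in\R^2$.

If $1+g>0$ on $K$, then $\Gamma=\Id+g(\Sigma)$ is positive definite for large $d$. A Gaussian integral in polar coordinates gives $\E(w^\intercal\Gamma w)^{-d/2}=(\det\Gamma)^{-1/2}$. Since $w^\intercal\Gamma w$ is near $1$ when $(\rho,q)$ is near $r$, Markov's inequality gives the upper bound.

For the lower bound, split a neighborhood of $K$ into finitely many short intervals whose interiors meet $K$ and whose endpoints are not atoms of $\mu_\Sigma$. For large $d$ the $j$-th interval contains $n_j\ge1$ eigenvalues, and $n_j/d$ tends to its $\mu_\Sigma$-mass $p_j$. The squared norms of the corresponding components of $w$ have the Dirichlet law with parameters $n_j/2$. By Stirling's formula its density is $\exp[-\frac d2\sum_jp_j\log(p_j/\pi_j)+o(d)]$, locally uniformly in the interior points $(\pi_j)$ of the simplex. Coarse-graining decreases relative entropy, so the lower bound holds with the rate
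\[
\tilde I(r)=\inf\big\{\tfrac12\Ent(\mu_\Sigma|\pi):\ \pi\text{ a probability measure on }K,\ \pi(v)=r\big\}.
\]

It remains to show that $\tilde I(r)\le I(r)$ when $I(r)<\infty$. As $\tilde I$ is convex and lower semicontinuous,
\[
2\tilde I(r)=\sup_g\inf_\pi\big[\Ent(\mu_\Sigma|\pi)+\pi(g)\big].
\]
Given $g$, take the least $c\ge-\min_Kg$ with $\mu_\Sigma((c+g)^{-1})\le1$. Let $\pi$ be $(c+g)^{-1}\mu_\Sigma$, with any missing mass placed at a zero of $c+g$ in $K$; mass can be missing only if $c=-\min_Kg$. Then $\pi(g)=1-c$, and for every $c'>\max(c,0)$,
\[
0\le\Ent(\mu_\Sigma|\pi)=\mu_\Sigma(\log(c+g))\le\log c'+2I(r).
\]
This forces $c>0$, and so $\Ent(\mu_\Sigma|\pi)+\pi(g)\le2I(r)+\log c+1-c\le2I(r)$.
\end{proof}

Outside the convex hull of $v(K)$ some $g$ is positive on $K$, and scaling it shows that $I=\infty$ there.

\subsection{Optimization over Empirical Measures}

Fix $\rho$. On measures of finite entropy define $J_z(\nu)=U(\nu,z)-\beta\Ent(\nu|\gamma)$.

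\begin{lemma}\label{lem:dual}
The functional $J_z$ is concave for $\Im z\ge0$. For $x=(\ell,\kappa,f)$ with $\kappa\ne0$, the stationary point in the Theorem exists and is unique, and
\begin{equation}\label{eq:dual}
\sup_{\nu:\,\nu(T)=x}J_\kappa(\nu)=\inf_{\bar x}\lim_{\epsilon\to0^+}\operatorname*{extr}_{\phi,\bar\phi}\big(F^{RM}+F^S\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Im z>0$. At the solution of \eqref{eq:fp},
\begin{equation}\label{eq:U}
U(\nu,z)=\beta\,\nu(\log|1+t\phi/\beta|)+\mu_\Sigma(\log|\lambda\psi-z|)-\Re(\phi\psi).
\end{equation}
Indeed, \eqref{eq:fp} says that the right side is stationary in $(\phi,\psi)$. Hence the two sides have the same gradient in $z$, and both equal $\log|z|+o(1)$ as $z\to i\infty$.

\emph{Concavity.} The imaginary parts of \eqref{eq:fp} give
\[
-\Im\psi=\beta^{-1}\nu(|t_\phi|^2)\,\Im\phi,\qquad\Im\phi>-\mu_\Sigma(|\lambda_\psi|^2)\,\Im\psi .
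\]
So $\alpha=t_\phi\,(\mu_\Sigma(\lambda_\psi^2)/\beta)^{1/2}$ satisfies $\nu(|\alpha|^2)<1$. In particular the Jacobian $1-\nu(\alpha^2)$ of \eqref{eq:fp} is non-zero, and $(\phi,\psi)$ is smooth along any closed segment of measures. Stationarity gives
\begin{equation}\label{eq:dU}
\dot U=\beta\,\dot\nu(\log|1+t\phi/\beta|).
\end{equation}
At an interior point of the segment, $\dot\nu=\eta\nu$ with $\eta$ real, bounded and non-zero. Differentiating \eqref{eq:fp} gives $\dot\psi=\nu(t_\phi\eta)-\nu(t_\phi^2)\dot\phi/\beta$ and $\dot\phi=-\mu_\Sigma(\lambda_\psi^2)\dot\psi$. Split $\alpha=\alpha_\parallel+\alpha_\perp$ along and orthogonally to $\eta$ in $L^2(\nu)$. Then
\[
\ddot U=\Re\big[\dot\phi\,\nu(t_\phi\eta)\big]=-\beta\,\Re\frac{\nu(\alpha\eta)^2}{1-\nu(\alpha^2)}=-\beta\,\nu(\eta^2)\,\Re\frac{\omega}{1-\omega},\qquad\omega=\frac{\nu(\alpha_\parallel^2)}{1-\nu(\alpha_\perp^2)} .
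\]
From $\nu(|\alpha|^2)<1$ we get $|\omega|<1$, so $\Re\frac\omega{1-\omega}>-\frac12$. Thus $\ddot U\le\frac\beta2\nu(\eta^2)$, while $\ddot\Ent=\nu(\eta^2)$. Hence $J_z$ is strictly concave, and its limit at real $z$ is concave.

\emph{Duality.} Put $\mathcal G_z(\nu)=J_z(\nu)+\bar x\cdot(x-\nu(T))$. By \eqref{eq:mom} and $T=o(\zeta^2)$, its superlevel sets are weakly compact, and $\nu(T)$ is continuous on them. With the subscript of $J_\kappa$ held fixed, the left side of \eqref{eq:dual} is thus a concave, upper semicontinuous function of $x$. By the Fenchel-Moreau theorem it equals
\[
\inf_{\bar x}\max_\nu\mathcal G_\kappa=\inf_{\bar x}\lim_{\epsilon\downarrow0}\max_\nu\mathcal G_{\kappa+i\epsilon},
\]
where the second form follows from compactness and monotonicity in $\epsilon$.

\emph{The maximizer.} Let $z=\kappa+i\epsilon$ and $\psi=-z\bar\phi$, and let $\nu^\phi$ be the probability measure proportional to $|1+t\phi/\beta|\,\nu_{\bar x}$. The stationarity equations of $F^{RM}+F^S$ are exactly \eqref{eq:fp} with $\nu=\nu^\phi$. For any $\nu$ and any $\phi$ with $\Im\phi>0$,
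\begin{equation}\label{eq:G}
\mathcal G_z(\nu)=\Big[U(\nu,z)-\beta\,\nu(\log|1+t\phi/\beta|)\Big]-\beta\Ent(\nu|\nu^\phi)+\beta\log\nu_{\bar x}(|1+t\phi/\beta|)+F^S .
\end{equation}
Given $\nu$, freeze $\phi$ at its solution of \eqref{eq:fp}. By \eqref{eq:dU}, the bracket has zero derivative at $\nu$ along every segment. If $\nu\ne\nu^\phi$, moving towards $\nu^\phi$ lowers $\Ent(\cdot|\nu^\phi)$ to first order by convexity, so $\nu$ is not a maximizer. If $\nu=\nu^\phi$, this entropy also has zero derivative, so $\nu$ is a maximizer by concavity.

Stationary points therefore correspond to maximizers of $\mathcal G_z$, of which there is exactly one. By \eqref{eq:U} and \eqref{eq:G}, the maximum is $F^{RM}+F^S+\log|z/\kappa|$. The last term vanishes as $\epsilon\to0$.
\end{proof}

\subsection{Proof of the Theorem}

For $\nu$ of finite entropy put $(\ell,\kappa,f)=\nu(T)$, where $f>0$ by (A3), and let
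\[
\Phi(\rho,q,\nu)=F^{SP}(\rho,q;\kappa,f)+J_\kappa(\nu).
\]
Let $\mathcal C_R$ be the set of $(\rho,q,\nu)$ with $\rho,q^{-1}\in[\rho_-,\rho_+]$, $\nu(\zeta^2)\le R$ and $f\ge1/R$. It is compact, and $(\ell,\kappa,f)$ is continuous on it.

We first restrict \eqref{eq:KR} to $\mathcal C_R$. By (A3), $\E e^{-\sigma'(y_\mu)^2/\delta}\le C\delta^{a/2}$, so Markov's inequality gives $\Prob(f\le\delta)\le(C\delta^{a/2})^m$. Together with the Chernoff bound for $|\zeta|^2$, this shows that $(\rho,q,\hat\nu)\notin\mathcal C_R$ has probability at most $e^{-c(R)d}$, where $c(R)\to\infty$. Next, $|\Delta|\le(\operatorname{tr}|H|/N+|\kappa|)^N$ and $\operatorname{tr}|H|\le C\|Y\|_F^2/m$ give
\[
W\le C^df^{-N/2}(1+|\zeta|^2/m)^d .
\]
The same tail bounds then give $\E W^p\le C^d$ for $1<p<a\beta$. By H\"older's inequality, the complement of $\mathcal C_R$ contributes at most $e^{-c'(R)d}$ to \eqref{eq:KR}, where $c'(R)\to\infty$.

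By Lemma \ref{lem:sphere}, Sanov's theorem and independence, $(\rho,q,\hat\nu)$ satisfies a large deviation principle with rate $I+\beta\Ent(\nu|\gamma)$. Lemma \ref{lem:det} and Stirling's formula show that, along any convergent sequence in $\mathcal C_R$,
\[
\limsup\frac1d\log W\le\frac12\log\frac{\beta e}f-\frac12\mu_\Sigma(\log\lambda)-\frac{\beta\kappa^2}{2f}\Big(q-\frac1\rho\Big)+U(\nu,\kappa),
\]
with convergence to the right side if $\kappa\ne0$. Since the sequence is arbitrary, these estimates hold up to any given error on a small neighborhood of each point, for large $d$. As in Varadhan's lemma \cite{DZ}, we obtain
\begin{equation}\label{eq:sand}
\sup_{\ell\in B^\circ,\,\kappa\ne0}\Phi\le\liminf\frac1d\log\E\,\mathcal N\le\limsup\frac1d\log\E\,\mathcal N\le\sup_{\ell\in\overline B}\Phi .
\end{equation}
For the upper bound, cover $\mathcal C_R\cap\{\ell\in\overline B\}$ by finitely many such neighborhoods. For the lower bound, use a single one, with $R$ so large that $c(R)$ exceeds the rate at its center.

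It remains to see that the two ends of \eqref{eq:sand} agree. Take a point with $\ell\in\overline B$ and $\Phi>-\infty$. Since $\nu\ll\gamma$ and $\sigma'\ne0$ almost everywhere, $\inf\sigma<\ell<\sup\sigma$. So some $\nu'$ of finite entropy has $\ell'\in B^\circ$. We may also assume $\kappa'\ne0$, after mixing in a little of $\gamma$ conditioned on an interval where $y\sigma'(y)\neq0$. For small $\tau>0$, the measure $\nu_\tau=(1-\tau)\nu+\tau\nu'$ has $\ell_\tau\in B^\circ$ and $|\kappa_\tau|\ge c\tau$. Concavity and \eqref{eq:lsc} give
\[
J_{\kappa_\tau}(\nu_\tau)\ge(1-\tau)J_{\kappa_\tau}(\nu)+\tau J_{\kappa_\tau}(\nu')\ge J_\kappa(\nu)-o(1)\qquad(\tau\downarrow0).
\]
As $F^{SP}$ is continuous in $(\kappa,f)$, the two suprema coincide. Thus $\Psi(B;L)=\sup_{\ell\in B,\,\kappa\ne0}\Phi$. Maximizing first over $\nu$ at fixed $(\rho,q,x)$ and applying \eqref{eq:dual} gives \eqref{eq:main}. \qed

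\section{Conclusion - Discussion}

The landscape formula for the correlated perceptron holds with no hypothesis on the Hessian, and with the extremizations in the order proposed in \cite{TM}. Lemma \ref{lem:key} supplies, to exponential order, the control of the determinant that was assumed there. Lemma \ref{lem:dual} shows that the inner extremum is unique, so competing solutions can come only from the outer supremum.

Ref.~\cite{TM} also outlines two variants of the formula, for a teacher-student loss $L_1$ and a two-class loss $L_2$. We do not prove these, and their printed forms would first need amendment. The Hessian weight given for $L_1$ lacks the term $\sigma'^2$ (compare Theorem 2 of \cite{MBB}). The gradient density given for $L_2$ omits a low-rank part of the covariance, which in general affects the exponent when there are two classes. Lemma \ref{lem:key} itself extends to $L_2$, since its proof uses only that $Y$ is Gaussian with covariance bounded below on the space $\{Ys=0\}$.

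\end{document}
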